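\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{conc}{Hoeffding and Bernstein Inequalities}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\ex}{\mathbf{e}}

\begin{document}
\title{Quasi-Polynomial Communication Lower Bounds for\\ Approximate Nash Equilibria in Tree Polymatrix Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove an unconditional quasi-polynomial lower bound on the communication needed to approximate Nash equilibria in normalized polymatrix games over trees. Take any tree of bounded degree, with $m$ actions per player, and let $m^{-c}\le\eps\le c$, where $c>0$ is a small constant depending on the degree bound. If an edge has at least $n_0$ players on each side, then every randomized protocol for an $\eps$-Nash equilibrium must, in the worst case, send $\Omega(\min\{n_0,\,m^{c\log m/\eps^2}\})$ bits across it. Conversely, $m^{O(\log m/\eps^2)}$ bits per edge always suffice.

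On large trees, therefore, the exponent $\log m/\eps^2$ in the table size of the dynamic program of Barman, Ligett, and Piliouras (2015) cannot be improved beyond a constant factor by any message-passing algorithm. For constant $\eps$, the best earlier bound that we know of is the $m^{2-o(1)}$ bound of G\"o\"os and Rubinstein (2018) for a single edge.
\end{abstract}

\section{Introduction}

Computing a Nash equilibrium is PPAD-hard~\cite{DGP,CDT}, and much work has gone into finding structure that makes the problem easier. A standard setting for this work is that of \emph{polymatrix games}, in which the players sit at the vertices of a graph and collect payoffs from two-player games on the incident edges. On general graphs of constant degree, even a constant approximation is PPAD-hard~\cite{Rub15}. On a tree, however, each edge is the only link between its two sides, so a dynamic program can summarize one side in a table and hand the table to the other. This scheme goes back to Kearns, Littman, and Singh~\cite{KLS}, and it underlies the later approximation algorithms for trees~\cite{BLP,OI,DFS17}.

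Barman, Ligett, and Piliouras~\cite{BLP} made the table quasi-polynomial in the number of actions by indexing it with the sparse strategies of~\cite{LMM,BBP}. With $n$ players and $m$ actions, their algorithm sends $m^{O((\log m+\log n-\log\eps)/\eps^2)}$ bits up each edge. The table has an entry for every pair of sparse strategies, although only one equilibrium is wanted and one is certain to exist. One might hope that neighbors who talk back and forth, and use randomness, could agree on an equilibrium with far fewer bits. This paper \emph{determines how far the table can be compressed}.

Known lower bounds leave this open. For running time, Rubinstein~\cite{Rub16} showed that bimatrix games need time $m^{\log^{1-o(1)}m}$ under the Exponential Time Hypothesis for PPAD. Golowich~\cite{Gol} obtained $m^{(\log m/\eps^2)^{1-o(1)}}$ for vanishing $\eps$, assuming also the PCP-for-PPAD conjecture, a proof of which has since been announced~\cite{OAI}. Unconditional quasi-polynomial bounds are known for oblivious algorithms~\cite{DP} and for obliviously rounded sum-of-squares relaxations~\cite{KM}. In communication, Babichenko and Rubinstein~\cite{BR} proved an $m^{\Omega(1)}$ bound for bimatrix games, which G\"o\"os and Rubinstein~\cite{GR} raised to $m^{2-o(1)}$. A bimatrix game cannot give much more, since a player can send her whole matrix. For trees, Elkind, Goldberg, and Goldberg~\cite{EGG} showed that two-pass algorithms may need exponential time, and Deligkas, Fearnley, and Savani~\cite{DFS20} proved PPAD-hardness. Both of these results concern exact equilibria.

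\paragraph{Results.}
Each player knows her own payoffs, and messages travel along the edges of the tree. Fix a degree bound $d$. We show that there is a constant $c=c(d)>0$ such that the following statements hold for normalized games whenever $m^{-c}\le\eps\le c$, with
\[ M:=m^{c\log m/\eps^2}. \]
\begin{itemize}
\item On \emph{every} tree of maximum degree at most $d$, an edge with at least $n_0$ players on each side must carry $\Omega(\min\{n_0,M\})$ bits in the worst case. On a path with $n$ players, the total communication is $\Omega(n\min\{n,M\})$ (Theorem~\ref{thm:main}).
\item There are trees of degree three and diameter $O(\log^2m/\eps^2)$ on which every learning procedure needs $m^{\Omega(\log m/\eps^2)}$ rounds, if players know only their own payoffs and observe only their neighbors' actions (Corollary~\ref{cor:dyn}).
\item A simple variant of the dynamic program sends $m^{O(\log m/\eps^2)}$ bits per edge (Theorem~\ref{thm:upper}).
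\end{itemize}
Thus the terms $\log n$ and $\log\eps$ can be removed from the exponent of the table size in~\cite{BLP}, and what remains of the exponent is optimal up to a constant factor. The lower bounds allow randomness and any amount of interaction, and they use no complexity assumption.

Two limitations should be noted. The bound reaches $M$ only when both sides have about $M$ players. Some such condition is unavoidable, because a small side can send all of its payoffs (Corollary~\ref{cor:tight}). Also, the bounds constrain the running time of message-passing algorithms only, and not that of centralized ones.

\paragraph{Techniques.}
We first show that an edge can carry a vector of $D=\Theta(\log^2m/\eps^2)$ numbers inside an $\eps$-Nash equilibrium, up to a small constant average error. As in birthday repetition~\cite{AIM,BPR}, an action describes one block of the vector, and a zero-sum gadget in the style of Alth\"ofer~\cite{Alt} makes the choice of block nearly uniform. Golowich~\cite{Gol} obtained the quadratic dependence on $1/\eps$ for bimatrix games, up to logarithmic losses, with a Hadamard-like code. We need a channel that has no such losses and can be iterated around a cycle. We get one by sending truncated coefficients in a random frame, an idea related to Kashin representations~\cite{LV}. As in~\cite{DFS20}, each player then hosts a few layers of a narrow circuit.

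The hard input is spread over up to $2^{\Omega(D)}$ players, so a vector must survive that many noisy steps. We store it in an expander code and perform one round of decoding at each step, as in the reliable memories of~\cite{Tay,SS}. The vector tours the tree, and each player compares it with a few table entries that she holds.

Finally, every approximate equilibrium must reveal an answer, including those in which the vectors are far from all codewords. We arrange this with a two-dimensional controller. It plays the role of the Brouwer functions of~\cite{HPV,Rub16}, and it uses only distances and table lookups.

\section{Notation and Preliminaries}

A polymatrix game over a tree $G$ has one player per vertex, and each player has the action set $[m]$. For each neighbor $q$, player $p$ has an $m\times m$ matrix $A_{p,q}$. Her utility under the mixed strategy profile $x$ is $u_p(x)=\sum_q x_p^TA_{p,q}x_q$.

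\begin{definition}[$\eps$-Nash equilibrium]
The regret of $p$ under $x$ is $\max_{j\in[m]}u_p(j,x_{-p})-u_p(x)$. The profile $x$ is an $\eps$-Nash equilibrium if every player has regret at most $\eps$.
\end{definition}

\begin{definition}[Normalized game~\cite{BLP}]
A game is normalized if every player $p$, of degree $d_p$, has all matrix entries in $\bigl[0,\max\{1/d_p,\ \eps/(2\sqrt{6d_p\log m})\}\bigr]$ and has utility at most $1$ at every action profile.
\end{definition}

Our hard games have all entries in $[0,1/d]$, where $d$ bounds the degree. They are therefore normalized.

\paragraph{Protocols.}
The tree, $m$, and $\eps$ are public. Each player knows her own matrices, exchanges messages with her neighbors, and outputs her own mixed strategy. Computation and shared randomness are free. On every normalized game, the outputs must form an $\eps$-Nash equilibrium with probability at least $2/3$. Cost is measured in the worst case, and as usual silence conveys no information.

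The \emph{communication complexity of an edge} is that of the two-party problem in which Alice controls all players on one side of the edge and Bob controls all the others. Up to a constant factor, it bounds from below the traffic of any protocol on that edge.

\paragraph{Vectors.}
Double bars and angle brackets denote averages: $\|x\|=\E_k|x_k|$, $\langle x,y\rangle=\E_kx_ky_k$, and $\|x\|_2=\langle x,x\rangle^{1/2}$. Adjoints and operator norms refer to this inner product. We write $|\mu|_1$ and $|\mu|_2$ for the usual unnormalized norms. The truncation of each coordinate of $x$ to $[-R,R]$ is denoted by $[x]_R$.

\medskip
We use the following standard estimates; see~\cite{Ver}.

\begin{conc}
Let $Y=\sum_ia_i\tau_i$, where the $\tau_i$ are independent uniform signs and $|a|_2\le1$. Then $\Pr(|Y|\ge\lambda)\le2e^{-\lambda^2/2}$, $\E Y^4\le3$, and $\E e^{Y^2/4}\le\sqrt2$.

There is an absolute constant $c_0>0$ such that, if $\E e^{|Z|/4}\le2$ and $0<\eta\le1$, the average of $k$ independent copies of $Z$ differs from $\E Z$ by more than $\eta$ with probability at most $2e^{-c_0\eta^2k}$.
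\end{conc}

\section{Quasi-Polynomial Lower Bound}

This section starts from a hard two-party problem, encodes it as a system of equations laid out on the tree, and then turns the system into a game.

\paragraph{A Hard Two-Party Problem.}
Fix a set of $N$ \emph{names}. Alice has a permutation $\sigma_1$ of the names. Bob has two sets of names $S,S'$ with $|S|=|S'|+1$. A \emph{mismatch} is a name $u$ for which exactly one of $u\in S$ and $\sigma_1(u)\in S'$ holds. A mismatch always exists, and Bob must output one. The next lemma adapts the symmetrization argument of Raz and Wigderson~\cite{RW}.

\begin{lemma}\label{lem:mismatch}
For odd $N$, finding a mismatch with probability at least $3/5$ requires $\Omega(N)$ bits.
\end{lemma}

\begin{proof}
Let $N=2k+1$. Deciding whether sets $X,Y\subseteq[k]$ with $|X\cap Y|\le1$ intersect requires $\Omega(k)$ bits of randomized communication~\cite{KS,Raz}.

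Use the names $0$ and $(i,0),(i,1)$ for $i\in[k]$. Let $\sigma$ swap $(i,0)$ with $(i,1)$ for each $i\in X$ and fix all other names. Let $T'=\{(i,0):i\in Y\}$ and $T=T'\cup\{0\}$. The parties draw shared uniform permutations $\alpha,\beta$ and run the protocol on $(\beta\sigma\alpha^{-1},\alpha T,\beta T')$.

If $X\cap Y=\varnothing$, the only mismatch is $\alpha(0)$, so it is output with probability at least $3/5$. If $X\cap Y=\{i\}$, let $\tau$ transpose $0$ and $(i,0)$, and let $\tau'$ transpose $0$ and $(i,1)$. Then $\tau'\sigma\tau=\sigma$, $\tau T=T$, and $\tau'T'=T'$. So $(\alpha\tau,\beta\tau')$ gives the same instance as $(\alpha,\beta)$. The outputs $\alpha(0)$ and $\alpha(i,0)$ are therefore equally likely, and each has probability at most $1/2$. A constant number of repetitions distinguishes the two cases.
\end{proof}

\paragraph{Systems of Equations.}
Fix a \emph{width} $D$, and let $J$ be the $D\times D$ matrix with all entries $1/D$. A map $([0,1]^D)^\ell\to[0,1]^D$ is \emph{$K$-basic} if $\ell\le K$ and its $k$th output coordinate is
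\[ \phi_k\bigl((\Pi_1X_1)_k,\dots,(\Pi_\ell X_\ell)_k\bigr). \]
Here each $\Pi_i$ is a permutation matrix or $J$, and each $\phi_k:[0,1]^\ell\to[0,1]$ is $K$-Lipschitz in every argument. The same vector may be supplied as several arguments.

\begin{definition}[System]
A $K$-system on a tree has variables $X_g\in[0,1]^D$, each located at a vertex, with at most $K$ at any vertex. Each variable has one equation $X_g=F_g(X)$. The map $F_g$ is computed by at most $K$ applications of $K$-basic maps, starting from variables located at distance $0$ or $2$ from $X_g$. A $\delta$-solution satisfies $\|X_g-F_g(X)\|\le\delta$ for all $g$.
\end{definition}

The functions $\phi_k$ used by the equations at a vertex are its \emph{rules}. Everything else in the description of the system is its \emph{wiring}. A bounded scalar can be held as a rescaled constant vector. Hence a constant number of basic maps can compute a distance $\|X-Y\|$, a Lipschitz function of a few scalars, or a convex combination of vectors with scalar weights. Fixed vectors can be built into the rules.

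The next lemma is the parallel decoder of Sipser and Spielman~\cite{SS}, extended to real vectors.

\begin{lemma}\label{lem:code}
There are absolute constants $\rho\in(0,1)$ and $K_0$ such that, for every sufficiently large even $D$, there are a linear code $\mathcal C\subseteq\{0,1\}^D$ with $|\mathcal C|\ge2^{D/2}$ and a $K_0$-basic map $\Fix$ satisfying
\[ \|\Fix(x)-u\|\le\tfrac12\|x-u\|\qquad\text{whenever $u\in\mathcal C$ and $\|x-u\|\le3\rho$.} \]
In particular, $\Fix$ fixes every codeword, and distinct codewords are more than $3\rho$ apart.
\end{lemma}

\begin{proof}
For suitable constants $\ell$ and $\alpha\in(0,1)$ there is a bipartite graph with $D$ bits of degree $\ell$ and $D/2$ checks of degree $2\ell$, in which every set $I$ of at most $\alpha D$ bits has at least $\frac{47}{48}\ell|I|$ neighbors~\cite{SS,HLW}. It follows that at most $\ell|I|/24$ edges from such a set end at checks with two or more neighbors in $I$. Let $\mathcal C$ consist of the words satisfying all parity checks. Let $F$ flip every bit for which more than half of the checks fail.

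Suppose a binary word differs from $u\in\mathcal C$ on a set $E$ with $|E|\le\alpha D/2$, and its image under $F$ differs from $u$ on $E'$. For each $k\in E'$, at least $\ell/2$ of the checks of $k$ contain a bit of $E\setminus\{k\}$. Take $E''\subseteq E'$ of size $\min\{|E|,|E'|\}$. The edge count for $I=E\cup E''$ gives $\ell|E''|/2\le\ell|E|/12$. Hence $|E'|\le|E|/6$; this is also clear when $E$ is empty.

Define $\Fix(x)$ to be the average of $F(\mathbf 1[x>\theta])$ over uniform $\theta\in[1/3,2/3]$. Every thresholded word is within $3\|x-u\|$ of $u$, so the claimed inequality holds with $\rho=\alpha/18$.

Each output coordinate is $3$-Lipschitz in each input coordinate. The bipartite graph of dependencies between inputs and outputs has bounded degree, so a constant number of permutations cover it. Thus $\Fix$ is basic.
\end{proof}

From now on, the names are $N$ distinct nonzero codewords, and $\delta:=\rho/40$. Let $\chi$ equal $1$ on $[0,\rho]$, equal $0$ on $[2\rho,\infty)$, and be linear in between.

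A \emph{table} is a partial map $f$ from names to names, extended by $f(u)=0$ to all other codewords. The \emph{lookup} of a variable $x$ in $f$ is a chain of equations that starts from $x_0=x$ and $o_0=0$:
\begin{equation}\label{eq:lookup}
x_i=\Fix(x_{i-1}),\qquad o_i=(1-\lambda_i)\Fix(o_{i-1})+\lambda_if(u_i).
\end{equation}
Each name is assigned to exactly one step. If step $i$ has the name $u_i$, then $\lambda_i=\chi(\|x_{i-1}-u_i\|)$. All other steps are \emph{idle} and have $\lambda_i=0$. The last $\lceil\log_2(1/\delta)\rceil$ steps are idle. We call the final $x_i$ the \emph{echo} and the final $o_i$ the \emph{answer}.

\begin{lemma}\label{lem:lookup}
In any $\delta$-solution, the echo $\hat x$ and the answer $o$ satisfy the following.
\begin{itemize}
\item[(a)] If $\|x-u\|\le\rho$ for a codeword $u$, then $\|\hat x-u\|\le3\delta$ and $\|o-f(u)\|\le3\delta$.
\item[(b)] If $\|o\|>2\delta$, then $\hat x$ is within $3\delta$ of some codeword.
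\end{itemize}
\end{lemma}

\begin{proof}
An application of $\Fix$ with error $\delta$ takes a vector at distance $t\le3\rho$ from a codeword to distance at most $t/2+\delta$. Under repeated applications the distance never exceeds $\max\{t,2\delta\}$, and after $\lceil\log_2(1/\delta)\rceil$ of them it is at most $3\delta$.

In (a), every $x_i$ is therefore within $\rho$ of $u$ and more than $2\rho$ from every other codeword. So $\lambda_i=1$ at the step assigned to $u$, if there is one, and $\lambda_i=0$ at all other steps. Both claims follow.

In (b), some $\lambda_i$ is positive, since otherwise $o_i$ stays within $2\delta$ of the codeword $0$. Then $x_{i-1}$ is within $2\rho$ of $u_i$, and the echo is within $3\delta$ of $u_i$.
\end{proof}

\begin{lemma}\label{lem:system}
For every $d$ there is a $K$ with the following property. Let $D$ be a sufficiently large even integer and let $N<2^{D/2}$. Let $G$ be a tree of maximum degree at most $d$, with disjoint subtrees $G_A,G_B$ that have more than $N$ vertices each. Then each instance $(\sigma_1,S,S')$ has an associated $K$-system of width $D$ on $G$ such that:
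\begin{itemize}
\item[(a)] The rules in $G_A$ depend only on $\sigma_1$, and the rules in $G_B$ depend only on $(S,S')$. The other rules and the wiring do not depend on the instance.
\item[(b)] There is a fixed variable $x$, located in $G_B$, such that in every $\delta$-solution the codeword nearest to $x$ is a mismatch.
\end{itemize}
\end{lemma}

\begin{proof}
Bob chooses a name $u_*\in S$ and a bijection $\sigma_0:S\setminus\{u_*\}\to S'$. Fix a vertex of $G_B$, called the \emph{hub}. The hub holds a pair of variables $w=(x,y)$; the distance between two pairs is the larger of the two distances. It also holds a complex number $z$ in the square $[-5,5]^2$. The real and imaginary parts of $z$ are the rescaled coordinate averages of two further variables.

\emph{Lookups.} We look up $x$ in $\sigma_0$ and $\sigma_1$, with answers $p_0,p_1$. We look up $y$ in $\sigma_0^{-1}$ and $\sigma_1^{-1}$, with answers $q_0,q_1$. Let $\hat x$ and $\hat y$ be the echoes of the lookups in $\sigma_0$ and $\sigma_0^{-1}$.

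To place the four chains, take a closed walk from the hub that traverses every edge once in each direction, and stop after every second edge. Put the successive steps of each chain at the successive stops, and put the final idle steps at the hub. Each vertex is a stop at most $d$ times. Each edge contributes one stop, at its endpoint of even distance from the hub. So $G_A$ and $G_B$ each contain at least $N$ stops. Assign the names to stops in $G_A$ for the tables $\sigma_1^{\pm1}$, and to stops in $G_B$ for the tables $\sigma_0^{\pm1}$.

\emph{The controller.} Write $\ex(\theta)=e^{2\pi\mathrm i\theta}$ and $z=|z|\,\ex(\theta)$ with $\theta\in[0,1)$. As $\theta$ runs through $[0,1)$, let $(s,t)$ travel at constant speed around the boundary of the unit square:
\[ (0,0)\to(0,1)\to(1,1)\to(1,0)\to(0,0). \]
Let $h=\min\{4\theta,1\}$ and $\omega=\ex(h)$. Thus $\omega=\ex(t)$ if $s=0$, and $\omega=1$ if $s>0$. When $|z|<1$ we multiply $s,t,\omega$ by $|z|$, which makes them Lipschitz functions of $z$.

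Let $\psi(\xi)=\chi(4\xi)$, so that $\psi=1$ on $[0,\rho/4]$ and $\psi=0$ on $[\rho/2,\infty)$. Note that $7\delta<\rho/4$. Define
\begin{align*}
P&=\bigl(\hat x,\ (1-t)p_0+tp_1\bigr), & a_P&=\psi(\|w-P\|)\,\bigl(1-\psi(\|p_0\|)+tb\bigr),\\
Q&=\bigl((1-t)q_0+tq_1,\ \hat y\bigr), & a_Q&=\psi(\|w-Q\|)\,\bigl(1-\psi(\|q_0\|)\bigr),\\
b&=\psi(\|x-u_*\|), & a&=(1-s)a_P+sa_Q.
\end{align*}
Informally, one turn of $z$ moves $w$ along one edge of $\sigma_1$ and one edge of $\sigma_0$. The scalar $a$ records membership in Bob's sets, and it can be fractional only at $u_*$ or at a mismatch. The following field is built to vanish only in the second case:
\[
V=\begin{cases}
b+(1-b)\omega & |z|\le2,\\
(3-|z|)\bigl(b+(1-b)\omega\bigr)+(|z|-2)\,\omega\,\ex(-a) & 2\le|z|\le3,\\
\ex\bigl((4-|z|)(h-a)+(|z|-3)\theta\bigr) & 3\le|z|\le4,\\
\ex(\theta) & |z|\ge4.
\end{cases}
\]
The formulas agree where they overlap. In the third formula, the arguments of $\ex$ at $\theta=0$ and at $\theta=1$ differ by exactly $1$. Hence $V$ is a Lipschitz function of $(z,a,b)$. Moreover $z-V$ lies in $[-5,5]^2$, because $|V|\le1$ everywhere and $V=z/|z|$ for $|z|\ge4$.

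With $\lambda=\min\{1,\max\{0,|z|-1\}\}$, the equations at the hub are
\begin{equation}\label{eq:hub}
w=(1-\lambda)(u_*,0)+\lambda\bigl((1-s)P+sQ\bigr),\qquad z=z-V.
\end{equation}
The second equation sets the two variables that represent $z$ to the constant vectors that represent $z-V$. We obtain a $K$-system, with $K$ depending only on $d$, and it satisfies (a).

\emph{Analysis.} In a $\delta$-solution, $|V|\le10\sqrt2\,\delta<1$. Suppose that the codeword nearest to $x$ is not a mismatch. We derive the contradiction $|V|=1$. This is immediate if $|z|\ge3$. If $|z|\le1$, then $\|x-u_*\|\le\delta$, so $b=1$ and $V=1$. For $1\le|z|\le3$ we use three observations.
\begin{enumerate}
\item If $s=0$, then $b\in\{0,1\}$. Indeed, if $b>0$, then $\|\hat x-u_*\|\le3\delta$ by Lemma~\ref{lem:lookup}(a). Then~\eqref{eq:hub} gives $\|x-u_*\|\le4\delta$, so $b=1$.
\item If $x$ is within $\rho$ of a codeword $u$, then $1-\psi(\|p_0\|)=\mathbf 1[u\in S\setminus\{u_*\}]$. If $y$ is within $\rho$ of a codeword $v$, then $1-\psi(\|q_0\|)=\mathbf 1[v\in S']$. Both follow from Lemma~\ref{lem:lookup}(a).
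\item If $a_P>0$, then $x$ is within $\rho$ of some $u\in S$, and $u\ne u_*$ if $t=0$. To see this, note that $\|w-P\|<\rho/2$. If $tb>0$, take $u=u_*$. Otherwise $\|p_0\|>\rho/4$, so Lemma~\ref{lem:lookup}(b) puts $\hat x$ within $3\delta$ of a codeword $u$. Then $\|x-u\|\le\rho$, and $u\in S\setminus\{u_*\}$ by Observation~2. In the same way, if $a_Q>0$, then $y$ is within $\rho$ of some $v\in S'$.
\end{enumerate}
By Observation~1, the number $b+(1-b)\omega$ has modulus $1$. This settles $1\le|z|\le2$. For $2\le|z|\le3$ we have $\lambda=1$, and it suffices to prove
\begin{equation}\label{eq:agree}
\omega\,\ex(-a)=b+(1-b)\omega.
\end{equation}

If $s=0$, then $\|w-P\|\le\delta$, so $a=1-\psi(\|p_0\|)+tb$. When $b=1$, Observation~2 gives $a=t$, and both sides of~\eqref{eq:agree} equal $1$. When $b=0$, Observations~2 and~3 give $a\in\{0,1\}$, and both sides equal $\omega$.

If $s>0$, then $\omega=1$, and we must show that $a$ is an integer. For $s=1$ we have $\|w-Q\|\le\delta$, so $a=1-\psi(\|q_0\|)$. This is $0$ or $1$ by Observations~2 and~3.

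Finally let $0<s<1$, so that $t\in\{0,1\}$. We may assume that $a_P>0$ or $a_Q>0$. If $a_P>0$, take $u$ from Observation~3 and let $v=\sigma_t(u)$. Then $P$ is within $3\delta$ of $(u,v)$, so $w$ is within $\rho$ of $(u,v)$. If $a_Q>0$, take $v$ from Observation~3 and let $u=\sigma_t^{-1}(v)$, with the same conclusion.

In either case Lemma~\ref{lem:lookup}(a) now puts both $P$ and $Q$ within $3\delta$ of $(u,v)$. By~\eqref{eq:hub}, $w$ is within $4\delta$ of $(u,v)$. Hence $\psi(\|w-P\|)=\psi(\|w-Q\|)=1$ and $b=\mathbf 1[u=u_*]$. For $t=0$ this gives $a_P=a_Q=1$. For $t=1$ it gives $a_P=\mathbf 1[u\in S]$ and $a_Q=\mathbf 1[\sigma_1(u)\in S']$. These are equal, because $u$ is the codeword nearest to $x$ and so is not a mismatch. Thus $a\in\{0,1\}$.
\end{proof}

\paragraph{From Systems to Games.}
Fix positive integers $L$ and $r$ with $r\le2^L$, and let $D=L^2r$. Eventually $L$ will be of order $\log m$ and $r$ of order $1/\eps^2$.

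An action will describe a block of $L$ coordinates. To measure how unevenly the blocks are played, let $B$ be a multiple of $L$ and, for $\mu\in\R^B$, set
\[ |\mu|_*=\max\sum_{a=1}^L|\mu_{I_a}|_2, \]
where the maximum is over partitions $I_1,\dots,I_L$ of $[B]$, with empty parts allowed. This is a norm, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:norms}
\sqrt{L/B}\;|\mu|_1\le|\mu|_*\le\min\{|\mu|_1,\ \sqrt L\,|\mu|_2\}.
\end{equation}
The norm and the estimates behind the next lemma come from Montgomery-Smith~\cite{MS}. Part (b) is a version of known results on sign polytopes~\cite{LPRT}; compare also~\cite[Lemma~4.1]{Gol}.

\begin{lemma}\label{lem:norm}
(a) Let $\mu'$ consist of the $L$ entries of $\mu$ that are largest in absolute value, and let $\mu''=\mu-\mu'$. Then $|\mu'|_1\le|\mu|_*$ and $|\mu''|_2\le\sqrt{2/L}\,|\mu|_*$.

(b) There is a set $\mathcal T_B\subseteq\{\pm1\}^B$ of size at most $(B^2+1)11^L$ such that $\max_{\tau\in\mathcal T_B}\tau^T\mu\ge|\mu|_*/2$ for all $\mu\in\R^B$.
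\end{lemma}

\begin{proof}
(a) For the first bound, put the $L$ largest entries in different parts. That bound implies that each entry of $\mu''$ has absolute value at most $\xi:=|\mu|_*/L$. Distribute these entries among $L$ bins, always adding to the bin with the smallest sum of squares. At the end the lightest bin has sum of squares at most $\xi^2$, by the definition of $|\mu|_*$. Every bin exceeds the lightest by at most $\xi^2$. Hence $|\mu''|_2^2\le2L\xi^2$.

(b) Fix $\mu$ and a maximizing partition, and draw $\tau$ uniformly. By the Paley--Zygmund inequality and symmetry, $\sum_{i\in I_a}\tau_i\mu_i\ge|\mu_{I_a}|_2/2$ with probability at least $3/32$, independently for each $a$. So the halfspace $\{\tau:\tau^T\mu\ge|\mu|_*/2\}$ contains at least an $11^{-L}$ fraction of the cube. Halfspaces cut out at most $2^{B^2+1}$ subsets of the cube. By a union bound, $(B^2+1)11^L$ random points hit all of those with this density, with positive probability.
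\end{proof}

The next lemma supplies the payoff matrix that carries a vector across an edge. Suppose that the rows and the columns of a matrix $H$ are partitioned into blocks. Write $H_{ij}$, $u_{(i)}$, and $v_{(j)}$ for the corresponding pieces of $H$ and of vectors $u,v$. For weights $\mu$ on the row blocks and $\nu$ on the column blocks, set
\[ \Phi(\mu,\nu;u,v)=\sum_{i,j}\mu_i\nu_j\,u_{(i)}^TH_{ij}v_{(j)}. \]

\begin{lemma}\label{lem:wire}
Let $1/\eta\ge4$ be an integer and let $R=2/\eta$. There are an integer $\kappa$ and a constant $C_1$, depending only on $\eta$, with the following property. Given two partitions of $[D]$ into blocks of size $L$, there are a matrix $H\in\{0,\pm1\}^{\kappa D\times D}$ and a partition of its rows into blocks of size $L$ such that:
\begin{itemize}
\item[(a)] For either partition of the columns, each $H_{ij}$ has exactly one nonzero entry.
\item[(b)] The operator $W=H/\sqrt r$ has norm at most $2$, and $\|W^*[Wx]_R-x\|_2\le12\eta$ for all $x\in[0,1]^D$.
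\item[(c)] For either partition of the columns, all $u,v$ with entries in $[-1,1]$, and all real $\mu,\nu$,
\[ |\Phi(\mu,\nu;u,v)|\le C_1\bigl(|\mu|_*|\nu|_1+|\mu|_1|\nu|_*\bigr). \]
\end{itemize}
\end{lemma}

\begin{proof}
View each coordinate as an edge that joins its blocks in the two partitions. This gives an $L$-regular bipartite multigraph. By K\H{o}nig's theorem, the coordinates can be colored with $L$ colors so that each block of either partition contains each color once. Split each color class into $L$ \emph{groups} of $r$ coordinates.

The rows of $H$ are the pairs $(F,t)$, where $F$ is a group and $t\in[\kappa r]$. Row $(F,t)$ has independent random signs in the columns of $F$ and zeros elsewhere. A row block consists of the $L$ rows with a given $t$ whose groups have a given color. Property (a) holds for every choice of signs.

\emph{Property (b).} The operator $W$ is a direct sum over the $L^2$ groups. Consider one summand $W_F$, and an $\eta$-net of the unit ball $\{v\in\R^r:\|v\|_2\le1\}$ of size at most $(3/\eta)^r$. For net points $v,x$ and a row $t$, put $Y=(W_Fv)_t$ and $Z=(W_Fx)_t$. Then $\E YZ=\langle v,x\rangle$. Since $|Z-[Z]_R|\le Z^2/R$,
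\[ \bigl|\E\,Y[Z]_R-\langle v,x\rangle\bigr|\le\sqrt3/R\le\eta. \]
Both $|YZ|$ and $|Y[Z]_R|$ are at most $(Y^2+Z^2)/2$, so Bernstein's inequality applies to their averages over the $\kappa r$ rows. If $\kappa$ is large in terms of $\eta$, then with probability at least $1/2$ all pairs of net points satisfy
\[ |\langle W_Fv,W_Fx\rangle-\langle v,x\rangle|\le\eta
\quad\text{and}\quad
|\langle W_Fv,[W_Fx]_R\rangle-\langle v,x\rangle|\le2\eta. \]
By the first inequality, $W_F^*W_F-I$ has norm at most $\eta/(1-2\eta)$, so $W_F$ has norm at most $2$. The left side of the second inequality is then $5$-Lipschitz in each of $v$ and $x$ on the unit ball, so it is at most $12\eta$ on the whole ball. The ball contains $[0,1]^r$, and the groups are independent. Hence (b) holds with probability at least $2^{-L^2}$.

\emph{Property (c).} We first claim that, for a large enough constant $C'$,
\begin{equation}\label{eq:sparse}
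|\Phi(\mu,\nu;u,v)|\le C'\sqrt{kL}\;|\mu|_2|\nu|_2
\end{equation}
for all $k\ge L$, all $\mu,\nu$ with at most $k$ nonzero entries each, and all $u,v$ as in (c).

Fix $k$ and a partition of the columns. By linearity we may take $u,v$ to be sign vectors, and only their entries in the supporting blocks matter. At the cost of a factor $2$, we may take $\mu,\nu$ from $1/4$-nets of the unit balls on their supports. Each side has at most $\kappa L2^L$ blocks, so there are at most $(9\kappa L4^L)^{2k}=2^{O(kL)}$ cases. In each case, (a) shows that $\Phi$ is a sum of independent signs with coefficients $\pm\mu_i\nu_j$, whose squares sum to at most $1$.

By Hoeffding's inequality and a union bound, \eqref{eq:sparse} fails with probability at most $16^{-kL}$ when $C'$ is large. Summing over $k\ge L$ and both partitions gives at most $4\cdot16^{-L^2}<2^{-L^2}$. So some $H$ satisfies both (b) and~\eqref{eq:sparse}.

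To deduce (c), normalize so that $|\mu|_1=|\nu|_1=1$. Let $\theta=\max\{|\mu|_*,|\nu|_*\}\le1$ and $k=\lceil L/\theta^2\rceil$, so that $L\le k\le2L/\theta^2$. Split $\mu$ and $\nu$ as in Lemma~\ref{lem:norm}(a). By (a), the terms that involve $\mu'$ or $\nu'$ contribute at most $2\theta$.

Next, $|\mu''|_2\le2/\sqrt k$. Sort the entries of $\mu''$ by decreasing absolute value and cut them into consecutive pieces of $k$ entries. The Euclidean norm of each piece after the first is at most $1/\sqrt k$ times the $\ell_1$ norm of the preceding piece. So the Euclidean norms of the pieces sum to at most $3/\sqrt k$. The same holds for $\nu''$. Applying~\eqref{eq:sparse} to all pairs of pieces gives
\[ |\Phi|\le2\theta+9C'\sqrt{L/k}\le(2+9C')\,\theta. \qedhere \]
\end{proof}

It matters that (c) has no term $|\mu|_*|\nu|_*$. Such a term could let neighbors who both play unevenly outweigh any linear penalty on uneven play.

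\begin{lemma}\label{lem:game}
For all $K$, $d$, and $\delta>0$ there is a constant $C\ge1$ with the following property. Let $1\le r\le2^L$. Consider a $K$-system of width $D=L^2r$ on a tree with at least two vertices and maximum degree at most $d$. Then there is a polymatrix game on the tree, with at most $2^{CL}$ actions per player and all entries in $[0,1/d]$, in which every $\frac1{C\sqrt r}$-Nash equilibrium yields a $\delta$-solution.

The matrices of a player depend only on the wiring and on the rules at her vertex. The value of a variable is determined by the wiring and by the strategy of the player at its vertex.
\end{lemma}

\begin{proof}
We first simplify the system. Introduce a variable, at the same vertex, for each intermediate result of each equation. Then replace $J$ by an average of constantly many permutation matrices that is close to $J$ in operator norm. Expander graphs provide such an average for any fixed accuracy~\cite{HLW}. Basic maps are Lipschitz with respect to $\|\cdot\|$, so these changes only alter the constants $K$ and $\delta$. We may thus assume that each equation is a single basic map that uses only permutations.

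Each argument $X_h$ in the equation for $X_g$ defines a \emph{wire} $e$ from $h$ to $g$. When discussing $e$, we identify each coordinate of $X_h$ with the coordinate of $X_g$ that reads it. Partition the coordinates of each variable into $Lr$ blocks of size $L$. Each wire then has two partitions of $[D]$, and Lemma~\ref{lem:wire} gives it matrices $H^e$ and $W_e$. The parameter $\eta$ will be chosen in terms of $K$ and $\delta$ only.

\emph{Agents.} We describe a game among \emph{agents}, and later assign the agents to players. Each variable and each wire has an agent. An action of such an agent consists of a block and one symbol for each coordinate $k$ of that block.

The agent of a wire $e$ from $h$ to $g$ picks a row block $i$ of $H^e$ and symbols $u_k\in\eta\mathbb Z\cap[-R,R]$. The agent of a variable $g$ picks a block $j$ and symbols $(v_k,y_k)$. Here $v_k=(v_k^e)_e$ has one entry for each incoming wire, and all $v^e_k$ and $y_k$ lie in $\eta\mathbb Z\cap[0,1]$. The \emph{main payoffs} are quadratic, as in the imitation games of~\cite{MT}:
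\begin{align*}
\text{wire $e$:}\quad&2\sqrt r\;u^TH^e_{ij}\,y-\frac1L\sum_{k\in i}u_k^2,\\
\text{variable $g$:}\quad&2\sqrt r\sum_e(u^e)^TH^e_{i_ej}\,v^e-\frac1L\sum_{k\in j}\Bigl(\sum_e(v_k^e)^2+\bigl(y_k-\phi_k(v_k)\bigr)^2\Bigr).
\end{align*}
In the first line, $(j,y)$ comes from the action of $h$. In the second, $e$ ranges over the wires into $g$, and $(i_e,u^e)$ is the action of $e$.

Each of these agents also has a \emph{guard} agent. If the agent has $B$ blocks, its guard picks $\tau\in\mathcal T_B$. When the agent picks block $i$, it pays the guard
\[ \Lambda\sqrt r\,(\tau_i-\tau^T\mu^0), \]
where $\mu^0$ is the uniform distribution on blocks and $\Lambda$ is a constant chosen below.

A mixed strategy of a variable or wire agent consists of a distribution $\mu$ on blocks and, for each block, a conditional distribution on symbols. For blocks of probability zero we use a fixed default. A bar denotes the vector of conditional means, and we decode $X_g:=\bar y$. A strategy is \emph{balanced} if $\mu=\mu^0$. To \emph{balance} a strategy is to replace $\mu$ by $\mu^0$ and keep the conditional distributions.

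\emph{Equilibria are nearly balanced.} Suppose that every agent has regret at most $\gamma$. Let $\beta$ be the maximum of $\sqrt r\,|\mu-\mu^0|_*$ over all variable and wire agents. By~\eqref{eq:norms}, each difference $\xi=\mu-\mu^0$ satisfies
\[ |\xi|_*\le\beta/\sqrt r\qquad\text{and}\qquad|\xi|_1\le\min\{2,\sqrt\kappa\,\beta\}. \]
Also, each block distribution $\nu$, whether actual or uniform, has $|\nu|_1=1$ and $|\nu|_*\le(1+\beta)/\sqrt r$.

The expectation of a bilinear term in a main payoff is $2\sqrt r\,\Phi$, evaluated at the two block distributions and the two vectors of conditional means. By Lemma~\ref{lem:wire}(c), balancing one of the two agents changes it by at most
\[ 2RC_1\bigl(\beta+|\xi|_1(1+\beta)\bigr)\le2RC_1(3+\sqrt\kappa)\,\beta. \]
The remaining terms are bounded, so they change by $O(|\xi|_1)$. Hence, for a constant $C_2$ that does not depend on $\Lambda$, balancing any set of agents changes any agent's main payoff by at most $C_2\beta$. This remains true if that agent has first switched to an arbitrary balanced strategy.

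Set $\Lambda=2C_2+4$. By Lemma~\ref{lem:norm}(b) and the guard's regret bound, each agent's expected payment is at least $\frac12\Lambda\sqrt r\,|\mu-\mu^0|_*-\gamma$. A balanced strategy pays zero. The agent that attains $\beta$ could balance its own strategy, so $\frac12\Lambda\beta-\gamma-C_2\beta\le\gamma$. That is, $\beta\le\gamma$.

Every expected payment is at least $-\gamma$, so no balanced deviation raises an agent's main payoff by more than $2\gamma$. Now balance all variable and wire agents, which leaves the decoded vectors unchanged. In the new profile, no balanced deviation raises a main payoff by more than $(2+2C_2)\gamma$. We choose $\gamma$ so that this quantity equals $\eta^2$.

\emph{Decoding.} For uniform weights, $\sqrt r\,\Phi=\langle u,Wv\rangle$. In the following, $\E$ is over a uniform coordinate $k$ and its random symbol. Up to a term that it does not control, the main payoff of a wire $e$ from $h$ is $-\E(u_k-\zeta_k)^2$, where $\zeta=W_eX_h$. Every admissible symbol satisfies
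\[ (u_k-\zeta_k)^2\ge(u_k-[\zeta_k]_R)^2+([\zeta_k]_R-\zeta_k)^2, \]
and the symbol nearest to $\zeta_k$ achieves at most $\eta^2+([\zeta_k]_R-\zeta_k)^2$. So $\E(u_k-[\zeta_k]_R)^2\le2\eta^2$, and $\|\bar u^e-[W_eX_h]_R\|_2\le2\eta$. By Lemma~\ref{lem:wire}(b),
\[ \|W_e^*\bar u^e-X_h\|_2\le16\eta. \]
Similarly, the agent of $g$ minimizes, to within $\eta^2$, the quantity
\[ \E\Bigl[\sum_e\bigl(v_k^e-(W_e^*\bar u^e)_k\bigr)^2+\bigl(y_k-\phi_k(v_k)\bigr)^2\Bigr]. \]
It could round each incoming $X_h$ to the grid and then round $\phi_k(v_k)$. So the quantity is at most $K(17\eta)^2+2\eta^2$. Consequently $\E|v^e_k-(X_h)_k|$ and $\E|y_k-\phi_k(v_k)|$ are both $O(\sqrt K\eta)$. The Lipschitz bound on $\phi_k$ gives $\|X_g-F_g(X)\|=O(K^{5/2}\eta)$, with an absolute implied constant. This is at most $\delta$ for small enough $\eta$.

\emph{Players.} Assign each variable agent to the vertex of its variable. Assign each wire agent to a common neighbor of the vertices of its two ends. Assign each guard to a neighbor of the vertex of the agent it guards. Then each player has a constant number of agents, and any two agents that interact belong to adjacent players.

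A player picks one action for each of her agents and receives the sum of their payoffs. Terms that involve only one agent are attached to an arbitrary incident edge. Since $r\le2^L$, she has $2^{O(L)}$ actions. Expected payoffs depend only on the marginal strategies of the agents. She can change the marginal of one agent without affecting the payoffs of her other agents. So each agent's regret is at most its player's regret.

By Lemma~\ref{lem:wire}(a), all matrix entries are at most $C_3\sqrt r$ in absolute value, for a constant $C_3$. Add $C_3\sqrt r$ to every entry and divide by $2dC_3\sqrt r$. The entries now lie in $[0,1/d]$, and regret $\gamma/(2dC_3\sqrt r)$ in the new game is regret $\gamma$ in the old one. The rules appear only in the payoffs of the variable agents, which gives the locality claims.
\end{proof}

We can now put the pieces together.

\begin{theorem}\label{thm:main}
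For every $d\ge2$ there is a constant $c>0$ such that the following hold for $\eps$-Nash equilibria of normalized $m$-action polymatrix games, whenever $m^{-c}\le\eps\le c$. Let $M=m^{c\log m/\eps^2}$.
\begin{itemize}
\item[(i)] In every tree of maximum degree at most $d$, an edge with at least $n_0$ players on each side has randomized communication complexity $\Omega(\min\{n_0,M\})$.
\item[(ii)] On the path with $n$ players, every protocol sends $\Omega(n\min\{n,M\})$ bits in total.
\end{itemize}
The implied constants depend only on $d$.
\end{theorem}

\begin{proof}
Take $K$ from Lemma~\ref{lem:system}, and take $C$ from Lemma~\ref{lem:game} with $\delta=\rho/40$. Let $L$ be the largest even integer with $2^{CL}\le m$, and let $r=\lfloor(C\eps)^{-2}\rfloor$. If $c$ is small enough, the condition $m^{-c}\le\eps\le c$ makes $m$ large and gives $1\le r\le m^{2c}\le2^L$. Also $\eps\le1/(C\sqrt r)$, and $D=L^2r=\Omega(\log^2m/\eps^2)$ with an implied constant that does not depend on $c$. Hence $2^{D/2}>M$ for small $c$.

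(i) Let $G_A$ and $G_B$ be the two sides of the edge. We may assume that $n_0$ is large. Let $N$ be the largest odd integer below $\min\{n_0,M\}$. Given an instance of the mismatch problem, form the system of Lemma~\ref{lem:system} and the game of Lemma~\ref{lem:game}. Duplicate actions until every player has exactly $m$. Alice can construct the matrices of the players in $G_A$ from her input, and Bob can do the same for $G_B$. From an $\eps$-Nash equilibrium, Bob decodes $x$ and obtains a mismatch. By Lemma~\ref{lem:mismatch}, they must exchange $\Omega(N)$ bits.

(ii) Use the same construction, with $G_A$ and $G_B$ the first and the last $n_0=\lfloor n/3\rfloor$ vertices. At least $n/3$ edges separate them, and both parties know the matrices of the players in between. Suppose that a protocol sends at most $T$ bits in total. Alice and Bob choose a separating edge with shared randomness and simulate its two sides. The expected traffic on this edge is at most $3T/n$. They abort if it exceeds $45T/n$. They then find a mismatch with probability at least $2/3-1/15=3/5$, so $T/n=\Omega(N)$.
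\end{proof}

On a path, slow convergence can be explained by the distance that information has to travel. The next corollary shows that convergence is also slow when all distances are small.

\begin{corollary}\label{cor:dyn}
Let $c$, $\eps$, and $M$ be as in Theorem~\ref{thm:main} with $d=3$. There is a tree of maximum degree three and diameter $O(\log^2m/\eps^2)$ with the following property. Suppose that the players play repeatedly, knowing only their own payoffs and observing only their neighbors' realized actions, and that each names a mixed strategy after $T$ rounds. If these strategies form an $\eps$-Nash equilibrium with probability at least $2/3$ in every normalized game, then $T=\Omega(M/\log m)$.
\end{corollary}

\begin{proof}
Join the roots of two complete binary trees of depth $\lceil\log_2M\rceil$. Alice and Bob can simulate a round by exchanging the actions of the two roots. Apply Theorem~\ref{thm:main}(i).
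\end{proof}

\section{Matching Protocol}

To see that the exponent is tight, we run the dynamic program of~\cite{KLS,BLP} with one change. The sparse distributions serve only as descriptions of the true strategies, with a separate description for each neighbor. This avoids a union bound over the players.

\begin{theorem}\label{thm:upper}
For every tree, $m\ge2$, and $0<\eps\le1/2$, a deterministic protocol finds an $\eps$-Nash equilibrium of a normalized game while sending $m^{O(\log m/\eps^2)}$ bits over each edge.
\end{theorem}

\begin{proof}
Let $a_{p,q,j}$ be the largest entry in row $j$ of $A_{p,q}$. Utilities are at most $1$, so $\sum_qa_{p,q,j}\le1$. Player $p$ divides each nonzero row by its largest entry, rounds down to multiples of $\eps/16$, and sends the resulting matrix $\tilde A_{p,q}$ to $q$. This takes $O(m^2\log(1/\eps))$ bits.

Let $U$ be the set of uniform distributions on multisets of $k$ actions. Call $y\in U$ a \emph{sketch} of $x_q$ for $p$ if every entry of $\tilde A_{p,q}(x_q-y)$ is at most $\eps/8$ in absolute value. For a suitable $k=O(\log m/\eps^2)$, sampling from $x_q$ shows that a sketch always exists. Replacing $x_q$ by a sketch changes the payoff of action $j$ of $p$ by at most $a_{p,q,j}\,\eps/4$. So replacing the strategies of all neighbors of $p$ changes it by at most $\eps/4$.

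Label each directed edge with an element of $U$. A labeling is \emph{valid at $q$} if some strategy $x_q$ has the outgoing labels as its sketches and has regret at most $\eps/2$ against the incoming labels. Player $q$ can test this by herself. An exact equilibrium gives a labeling that is valid everywhere. Conversely, the witnesses $x_q$ of any such labeling form an $\eps$-Nash equilibrium.

Root the tree. Working upward, each player tells her parent which pairs of labels on their edge extend to a labeling that is valid throughout her subtree. This takes $|U|^2\le m^{2k}$ bits. A downward pass then selects the labels.
\end{proof}

\begin{corollary}\label{cor:tight}
Fix $d$, and let $m^{-c}\le\eps\le c$ for a sufficiently small $c=c(d)>0$. In a tree of maximum degree at most $d$, an edge whose smaller side has exactly $n_0$ players has communication complexity
\[ \min\bigl\{n_0m,\ m^{\log m/\eps^2}\bigr\}^{\Theta(1)}, \]
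where the constants depend only on $d$.
\end{corollary}

\begin{proof}
The smaller side can send its rounded matrices and receive rounded equilibrium strategies, at a cost of $(n_0m)^{O(1)}$ bits. Together with Theorem~\ref{thm:upper}, this gives the upper bound.

For the lower bound, G\"o\"os and Rubinstein~\cite[Theorem~1]{GR} show that, for some constant $\eps_0>0$, finding an $\eps_0$-Nash equilibrium of an $m\times m$ bimatrix game takes $m^{2-o(1)}$ bits of randomized communication. Place such a game on the edge, scaled by $1/d$, and take $c<\eps_0/(2d)$. Announcing rounded strategies costs only $O(m\log m)$ bits, so the edge has complexity $\Omega(m)$. The geometric mean of this bound and the bound of Theorem~\ref{thm:main}(i) gives the claim.
\end{proof}

\end{document}
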